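\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathop{\bf E\/}}
\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{\mathbb R}
\newcommand{\nats}{\mathbb N}
\newcommand{\calD}{\mathcal D}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calV}{\mathcal V}
\newcommand{\calX}{\mathcal X}

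\title{The Price of Privacy in Distribution Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a class of distributions can be learned from $n$ samples, how many samples does it take to learn it with $(\eps,\delta)$-differential privacy? It was recently shown that finitely many always suffice. We determine the worst-case price, and find that it depends on robustness. Every density estimator that withstands adversarial corruptions can be made private with a sample overhead of $\log(n/\delta)\log\log(n/\delta)/\eps$ and a constant-factor loss in accuracy. This requires no parametrization, cover or combinatorial dimension, and it is optimal up to the $\log\log$ factor. Without robustness the price is cubic: among classes that are learnable to error $\alpha$ from $M/\alpha^2$ samples, the worst-case private sample complexity is $\Theta(M^3\log(1/\delta)/(\alpha^4\eps))$ for polynomially small $\delta$. Our algorithms build on the Poisson coupling that turns TV indistinguishable learning rules into private ones. We let many estimators vote on the points of one Poisson process.
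\end{abstract}

\section{Introduction}
A generative model is useful because it resembles its training data, and for the same reason it can expose the people who supplied that data. This has motivated a long line of work on learning distributions under differential privacy (DP). Ashtiani conjectured that every learnable class of distributions is also privately learnable (see \cite{BKMS24}), and Afzali et al.\ \cite{AABKLMS26} recently proved the conjecture. What remains is to understand how much data privacy costs.

For parameter estimation, the main general answer goes through robustness: estimators that tolerate corrupted data can be converted into private ones \cite{DL09,HKMN23,AUZ23}. These conversions depend on the dimension of the parameter space. Both \cite{AAL25} and \cite{AMN24} point out that they therefore do not apply directly to density estimation. We answer the following question.

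\begin{question}\label{q:main}
Can every robust density estimator be made private with a comparable number of samples, whatever the class? What is the price of privacy for a class that is only assumed to be learnable?
\end{question}

\paragraph{Distribution Learning.}
Let $\calX$ be a standard Borel space with a $\sigma$-finite measure $\mu$. A \emph{class} $\calF$ is a nonempty set of distributions that have densities with respect to $\mu$. An \emph{$n$-sample learner} is a measurable, possibly randomized, map from $\calX^n$ to such distributions. Its error is measured in the total variation distance $\dtv$. For any distribution $\calD$ on $\calX$, we write $\opt(\calD)=\inf_{P\in\calF}\dtv(\calD,P)$.

\begin{definition}[Accuracy and Rate]
A learner $A$ is \emph{$\alpha$-accurate} for $\calF$ if, for every $P\in\calF$, we have $\dtv(A(S),P)\le\alpha$ with probability at least $2/3$ over $S\sim P^n$ and the coins of $A$. The class $\calF$ has \emph{rate $(M,r)$} if, for every $n\ge1$, some deterministic $n$-sample learner $A_n$ satisfies
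\[
\sup_{P\in\calF}\ \E_{S\sim P^n}[\dtv(A_n(S),P)]\le (M/n)^{1/r}\,.
\]
\end{definition}
The case $r=2$ is the familiar sample complexity $M/\alpha^2$.

\paragraph{Differential Privacy.}
Let $\dist(S,S')$ be the number of positions in which two samples differ. They are \emph{neighbors} if $\dist(S,S')\le1$. Throughout, $\eps\in(0,1]$ and $\delta\in(0,1/2]$.

\begin{definition}[Approximate Differential Privacy \cite{DKMMN06}]
Two distributions $\Pi,\Pi'$ are \emph{$(\eps,\delta)$-close} if $\Pi(E)\le e^\eps\Pi'(E)+\delta$ and $\Pi'(E)\le e^\eps\Pi(E)+\delta$ for every event $E$. An algorithm is \emph{$(\eps,\delta)$-DP} if its output distributions on any two neighbors are $(\eps,\delta)$-close.
\end{definition}

\paragraph{Robustness.}
We consider two standard kinds of contamination. In the first, an adversary sees the sample and rewrites part of it. In the second, the data is i.i.d.\ from a distribution near the class.

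\begin{definition}[Robust and Agnostic Learners]\label{def:robust}
Let $K\ge1$ and let $A$ be a deterministic $n$-sample learner. It is \emph{$(\alpha,K)$-robust} for $\calF$ if every $P\in\calF$ has a measurable set $G_P\subseteq\calX^n$ with $P^n(G_P)\ge0.99$ and
\[
\dtv(A(S'),P)\le\alpha+K\cdot\frac{\dist(S,S')}{n}\qquad\text{for all }S\in G_P,\ S'\in\calX^n\,.
\]
It is \emph{$(\alpha,K)$-agnostic} for $\calF$ if, for every $\calD$, we have $\dtv(A(S),\calD)\le\alpha+K\opt(\calD)$ with probability at least $0.99$ over $S\sim\calD^n$.
\end{definition}
One should think of $K$ as a small constant. For instance, the usual analysis of the minimum distance estimator \cite{DL01} gives robustness with $K=2$.

\subsection{TV Indistinguishable Synthetic Samples}\label{sec:warmup}
Our starting point is an idea of Kalavasis, Karbasi, Moran and Velegkas \cite{KKMV23}. For a randomized rule $R$, write $R(S)$ for its output distribution on input $S$.

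\begin{definition}[TV Indistinguishability \cite{KKMV23}]
An $n$-sample rule $R$ is \emph{$\rho$-TV indistinguishable on $\calF$} if $\E_{S,S'\sim P^n}[\dtv(R(S),R(S'))]\le\rho$ for every $P\in\calF$, where $S,S'$ are independent.
\end{definition}

They show that output distributions that are close can be turned into outputs that are equal. One draws a Poisson process of points $(x,y,t)$ that does not depend on the data, and each run of the rule returns the earliest point that lies under its own density. Runs on disjoint samples then mostly agree, and their common output can be released privately.

The estimate that a given distribution learner returns need not be TV indistinguishable. However, that estimate is itself a distribution, and we can sample from it.

\begin{proposition}[Learning Gives Indistinguishable Samples]\label{prop:warmup}
Let $A$ be a deterministic learner with expected error at most $\rho/m$ on every $P\in\calF$, and let $R(S)=A(S)^m$. Then $\E_{S\sim P^n}[\dtv(R(S),P^m)]\le\rho$ for every $P\in\calF$, and $R$ is $2\rho$-TV indistinguishable on $\calF$.
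\end{proposition}
\begin{proof}
Use $\dtv(Q^m,P^m)\le m\,\dtv(Q,P)$ and the triangle inequality.
\end{proof}

So we can privately release $m$ synthetic points and learn from them, provided that we first learn to error about $1/m$. We will see that this expensive requirement is unavoidable in general, and that robustness removes it.

\subsection{Summary Of Contributions}
\begin{itemize}
\item In Section~\ref{sec:robust}, we show that robustness implies privacy for every class of densities. For constant $K$, an $n$-sample $(\alpha,K)$-robust learner yields a private learner with error $O(\alpha+\opt)$ that uses $O(n\log(n/\delta)\log\log(n/\delta)/\eps)$ samples. The overhead is optimal up to the $\log\log$ factor, and the loss in accuracy is necessary.

\item In Section~\ref{sec:learnable}, we determine the price of privacy without robustness. Among classes of rate $(M,r)$, the worst-case private sample complexity is
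\[
\Theta_r\left(\frac{M^{1+r}}{\alpha^{r^2}}\cdot\frac{\log(1/\delta)}{\eps}\right)
\]
whenever $\delta$ is polynomially small. The new part is the lower bound.

\item For agnostic learners, our method gives a private learner with $n^{3/2}/\eps$ samples, up to logarithmic factors (Theorem~\ref{thm:agnostic}). We do not know whether this intermediate bound is tight.
\end{itemize}
All of these results concern sample complexity. Our algorithms are not computationally efficient.

\subsection{Related Work}
The closest work is \cite{AABKLMS26}, which proves Ashtiani's conjecture by turning a non-private learner into a private one. The upper bound in Theorem~\ref{thm:learnable} is a quantitative form of that statement. We prove it with the tools of \cite{KKMV23} to show that our lower bound is tight, and we claim no priority for it. Earlier, \cite{BKMS24} gave a class that is learnable to one constant error but is not privately learnable to that error. Their ``trapdoor'' mixture, in which a light component holds the key to a heavy one, is the model for our hard class. Ours must be learnable to every error at a prescribed rate. To our knowledge, neither a tight lower bound of this kind nor a conversion with polylogarithmic overhead for all robust density estimators was known.

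\paragraph{Robustness and Privacy.}
The connection goes back to \cite{DL09}. The conversions of \cite{HKMN23,AUZ23} run an exponential mechanism on the parameter space and pay for its dimension. Some such payment is needed for general tasks. Estimating the $d$ marginals of a distribution on $\{0,1\}^d$ to constant error takes $O(\log d)$ samples robustly and $\widetilde\Omega(\sqrt d)$ samples privately \cite{BUV14}. Theorem~\ref{thm:robust} shows that density estimation has no such gap.

\paragraph{Private Density Estimation.}
Private hypothesis selection \cite{BKSW19} applies to classes with small, or locally small, covers. The reduction of \cite{AAL25} starts from an $m$-sample list globally stable learner with lists of size $L$, and uses $\widetilde O(\eps^{-1}\log(L/\delta)(m+\alpha^{-2}\log L))$ samples. Its overhead thus grows with $\log L$. For Gaussian mixtures, \cite{AMN24} apply the finite-dimensional conversion to one component at a time.

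\paragraph{Techniques That We Borrow.}
The Poisson coupling is due to Angel and Spinka \cite{AS19}, and its use for privacy is from \cite{KKMV23}. Training a student on the private consensus of teachers is the PATE paradigm \cite{PAEGT17}. Hot PATE \cite{CCLNSS23} coordinates generative teachers through shared randomness, one token at a time. Our score is in the spirit of inverse sensitivity \cite{AD20} and of Lipschitz extensions \cite{RS16}. Strong convexity was used to stabilize robust estimators in \cite{KMV22}, and our minimax construction is reminiscent of proofs of Kirszbraun's extension theorem. The privacy analysis uses R\'enyi divergence \cite{Mir17}. The lower bound uses the fingerprinting code of Boneh and Shaw \cite{BS98}, following the method of \cite{BUV14}.

\section{Robustness and Differential Privacy}\label{sec:robust}
The main result of this section answers the first part of Question~\ref{q:main}.

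\begin{theorem}[Robustness $\Rightarrow$ $(\eps,\delta)$-DP]\label{thm:robust}
Let $A$ be an $n$-sample $(\alpha,K)$-robust learner for $\calF$, and let $\Lambda=\ln(2304\,n/\delta)$. There is an $(\eps,\delta)$-DP learner $A'$ that uses
\[
N=O\left(\sqrt K\cdot n\cdot\frac{\Lambda\ln\Lambda}{\eps}\right)
\]
samples such that, for every distribution $\calD$, with probability at least $2/3$ over $S\sim\calD^N$ and its coins,
\[
\dtv(A'(S),\calD)\le C\left(K\alpha+K^2\opt(\calD)\right).
\]
Here $C$ is an absolute constant. If $A$ always outputs a member of $\calF$, then so does $A'$.
\end{theorem}

To describe the algorithm, we look at the space in which the coupling of \cite{KKMV23} takes place. Let $\Omega=\calX\times\reals_+$ carry the measure $\mu\times\Leb$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. A distribution $P$ with density $p$ accepts exactly the points at which
\[
u_P(x,y)=\mathbf 1\{y<p(x)\}
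\]
equals $1$. These indicators turn TV distance into a squared Hilbert distance:
\begin{equation}\label{eq:embed}
\|u_P-u_Q\|^2=2\,\dtv(P,Q)\,.
\end{equation}
We allow an estimator to support a point only partially.

\begin{definition}[Vote]
A \emph{vote} is a measurable function $v:\Omega\to[0,1]$ with $\int v\le1$. We denote the set of votes by $\calV$.
\end{definition}

The set $\calV$ is convex, and by Fatou's lemma it is closed in $L^2(\Omega)$. This lets us replace a robust learner by a vote that moves little on \emph{every} pair of neighbors.

\begin{lemma}[Stable Votes]\label{lem:votes}
Let $A$ be a deterministic $n$-sample learner, let $K\ge1$, and let $\calF_0$ be a countable class. There is a measurable map $v:\calX^n\to\calV$ with the following properties.
\begin{enumerate}
\item[(i)] For all neighbors $S,S'$, we have $\|v(S)-v(S')\|^2\le4K/n$.
\item[(ii)] Let $S\in\calX^n$, $P\in\calF_0$ and $a\ge0$. If $\dtv(A(S'),P)\le a+K\dist(S,S')/n$ for all $S'$, then $\|v(S)-u_P\|^2\le2a$.
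\end{enumerate}
\end{lemma}

Next, $k$ votes jointly decide which points of a single Poisson process to accept. The acceptance probability falls doubly exponentially as the support for a point decreases.

\begin{algorithm}[ht]
\caption{Poisson Voting}\label{alg:vote}
\begin{algorithmic}[1]
\State \texttt{Input:} votes $v_1,\dots,v_k\in\calV$
\State \texttt{Parameters:} time horizon $\tau\ge1$, privacy parameter $\delta$
\State $\Lambda\gets\ln(36\tau/\delta)$ and $\bar v\gets\frac1k\sum_jv_j$
\State $\varphi(s)\gets\exp\big(1-\Lambda^{\max\{2-3s,0\}}\big)$ for $s>1/3$, and $\varphi(s)\gets0$ for $s\le1/3$
\State Draw a Poisson process on $\calX\times\reals_+\times[0,\tau]$ with intensity $\mu\times\Leb\times\Leb$
\State Accept each point $(x,y,t)$ independently with probability $\varphi(\bar v(x,y))$
\State Output the $x$-coordinates of the accepted points, in order of $t$
\end{algorithmic}
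\end{algorithm}

\begin{lemma}[Poisson Voting]\label{lem:race}
Algorithm~\ref{alg:vote} has the following properties.
\begin{enumerate}
\item[(i)] Let $\Delta>0$ and $k\ge12(1+\Lambda/\eps)\sqrt{1+\tau\Delta}\,\ln\Lambda$. If two inputs differ in one vote, and the two versions of that vote are at squared distance at most $\Delta$, then the output distributions are $(\eps,\delta)$-close.
\item[(ii)] The output is a $\mathrm{Poisson}(\tau Z)$ number of i.i.d.\ points from a distribution $Q$, where $Z$ and $Q$ depend only on the input and the parameters. For every $P\ll\mu$ and every $\calG\subseteq[k]$ with $|\calG|\ge5k/6$,
\[
\max\big\{|Z-1|,\ \dtv(Q,P)\big\}\le\frac{36}{k}\sum_{j\in\calG}\|v_j-u_P\|^2\,.
\]
\end{enumerate}
\end{lemma}

\paragraph{Proof Sketch of Theorem~\ref{thm:robust}.}
We split the data into $k$ blocks of size $n$ and compute a stable vote from each block. We run Algorithm~\ref{alg:vote} for time $\tau=\Theta(n)$ and give its output to $A$. Robustness is used twice. First, it gives $\Delta=O(K/n)$, so $\tau\Delta=O(K)$. Hence releasing $n$ synthetic points costs about as much privacy as releasing one point from unstabilized votes. Second, the synthetic points only have to come from a distribution near the truth, because $A$ treats the discrepancy as contamination. The full proofs are in Appendix~\ref{app:robust}.

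\medskip
An agnostic learner supports the second use of robustness. We can still use the votes $u_{A(S)}$, for which $\Delta=2$.

\begin{theorem}[Agnostic Learning $\Rightarrow$ $(\eps,\delta)$-DP]\label{thm:agnostic}
If $A$ is an $n$-sample $(\alpha,K)$-agnostic learner for $\calF$, then the conclusion of Theorem~\ref{thm:robust} holds with $N=O(n^{3/2}\Lambda\ln\Lambda/\eps)$.
\end{theorem}

Neither the factor $\log(1/\delta)/\eps$ nor the error $K\alpha$ in Theorem~\ref{thm:robust} can be improved in general. The first example below is the standard one for private histograms. The second is a robust variant of the example in \cite{BKMS24}. The proofs are in Appendix~\ref{app:tight}.

\begin{proposition}[Limits of the Conversion]\label{prop:tight}
\
\begin{enumerate}
\item[(i)] For all $\alpha\in(0,1)$ and integers $B\ge1$, some class has an $(\alpha,4)$-robust learner with $\lceil8B\ln(100/\alpha)\rceil$ samples, while every $\frac12$-accurate $(\eps,\delta)$-DP learner with $\delta\le(\eps/(2B))^2$ needs at least $B\ln(1/\delta)/(4\eps)$ samples.
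\item[(ii)] For all $K\ge8$ and $\alpha\in(0,4/K]$, some class has an $(\alpha,K)$-robust learner with $\lceil80/\alpha\rceil$ samples, while every $\frac{K\alpha}{192}$-accurate $(\eps,\delta)$-DP learner with $\delta\le\eps/2$ needs at least $1/(14\alpha\delta)$ samples.
\end{enumerate}
\end{proposition}

\begin{remark}[Dependence on the Confidence]
To reduce the failure probability to $\beta$, run $A'$ on $O(\log(1/\beta))$ disjoint samples. Return the estimate that centers the smallest TV ball containing more than half of the estimates. This preserves privacy. Whenever most runs succeed, it increases the error bound by a factor of at most $3$.
\end{remark}

\section{Learnability and Differential Privacy}\label{sec:learnable}
We now drop robustness and answer the second part of Question~\ref{q:main}.

\begin{theorem}[The Price of Privacy Without Robustness]\label{thm:learnable}
Let $r\ge1$, $M\ge4^r$ and $\alpha\in(0,1/48]$, and set $N^\star=M^{1+r}\alpha^{-r^2}$.
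\begin{enumerate}
\item[(i)] Every class of rate $(M,r)$ has an $\alpha$-accurate $(\eps,\delta)$-DP learner with $O_r(N^\star\ln(1/\delta)/\eps)$ samples.
\item[(ii)] There is a class of rate $(M,r)$ on a countable domain such that, for all $\eps$ and all $\delta\le(\eps/(2N^\star))^2$, every $\alpha$-accurate $(\eps,\delta)$-DP learner needs $\Omega_r(N^\star\ln(1/\delta)/\eps)$ samples.
\end{enumerate}
\end{theorem}

If $n(\alpha)=M/\alpha^r$ denotes the non-private sample bound, then $N^\star=n(1/n(\alpha))$. Thus the worst case really does require learning to an error that is the reciprocal of the sample size, as in Proposition~\ref{prop:warmup}.

\paragraph{Proof Sketch of Theorem~\ref{thm:learnable}.}
The upper bound combines Proposition~\ref{prop:warmup} with the coupling of \cite{KKMV23}. For the lower bound, a distribution puts mass $\Theta(\alpha)$ on the individual bits of a very long string, and a much smaller mass $w\approx1/n(\alpha)$ on $B$ keys. Each key is an almost exact copy of the string. One key, which arrives after about $1/w$ samples, brings the error down to $O(w)$. Only smaller errors require collecting the other keys, so the rate allows $B/w\approx n(w)$. The keys form a fingerprinting code, so every accurate estimate can be traced to one of them. A private learner must therefore see each key about $\log(1/\delta)/\eps$ times. The details are in Appendix~\ref{app:learnable}.

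\medskip
The same class determines the price of TV indistinguishability.

\begin{corollary}[The Price of TV Indistinguishability]\label{cor:tv}
Let $r,M,\alpha$ be as in Theorem~\ref{thm:learnable}. Consider learners that are $\frac1{100}$-TV indistinguishable on $\calF$ and have error at most $\alpha$ with probability at least $9/10$ on every $P\in\calF$. In the worst case over classes of rate $(M,r)$, their optimal sample complexity is $\Theta_r(N^\star)$.
\end{corollary}

\section{Conclusion}
We determined the worst-case price of approximate privacy in distribution learning, up to a $\log\log$ factor for robust learners with constant $K$ and up to constants for classes with a polynomial rate. Three questions remain.
\begin{enumerate}
\item Can the factor $\sqrt n$ in the overhead of Theorem~\ref{thm:agnostic} be removed?
\item Is the factor $\ln\Lambda$ in Theorem~\ref{thm:robust} necessary?
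\item For which classes can stable votes be computed efficiently?
\end{enumerate}

\appendix

\section{Preliminaries}
\paragraph{Poisson Processes.}
We use the thinning and superposition properties of Poisson processes \cite{LP17}. For an integrable $g:\Omega\to[0,1]$, let $\Pi_g$ be the law of the time-ordered sequence of pairs $(x,y)$ that Algorithm~\ref{alg:vote} accepts when the acceptance probability is $g$. This sequence consists of a $\mathrm{Poisson}(\tau\int g)$ number of i.i.d.\ points with density proportional to $g$. On sequences $(\xi_1,\dots,\xi_m)$ of length $m$, it has density $e^{-\tau\int g}\prod_i(\tau g(\xi_i))/m!$.

Suppose that $g,g'$ have the same support and that their ratio is bounded on it. Summing over $m$ gives, for $\lambda>1$,
\begin{equation}\label{eq:renyi}
\ln\E_{\Pi_{g'}}\left[\left(\frac{d\Pi_g}{d\Pi_{g'}}\right)^{\lambda}\right]
=\tau\int_{\{g'>0\}}\Big(g^\lambda (g')^{1-\lambda}-\lambda g+(\lambda-1)g'\Big)\,.
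\end{equation}
If $0\le f\le g$, then we obtain $\Pi_g$ from $\Pi_f$ by adding an independent Poisson process with $\tau\int(g-f)$ points in expectation. Hence
\begin{equation}\label{eq:super}
\dtv(\Pi_f,\Pi_g)\le\tau\int(g-f)\,.
\end{equation}

\begin{theorem}[Poisson Coupling \cite{AS19}]\label{thm:coupling}
Let $\nu$ be a $\sigma$-finite measure, and draw a Poisson process of points $(x,y,t)$ with intensity $\nu\times\Leb\times\Leb$, where $y,t\ge0$. For a distribution $Q$ with density $q$ with respect to $\nu$, let $X_Q$ be the $x$-coordinate of the earliest point with $y<q(x)$. Then $X_Q\sim Q$, and any two such distributions satisfy
\[
\Pr[X_Q\ne X_{Q'}]\le\frac{2\dtv(Q,Q')}{1+\dtv(Q,Q')}\,.
\]
\end{theorem}

\paragraph{Standard Inequalities.}
A binomial or Poisson variable with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$. If $A$ is $(\eps,\delta)$-DP and $\dist(S,S')\le d$, then iterating the definition gives the group privacy bound
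\begin{equation}\label{eq:group}
\Pr[A(S)\in E]\le e^{\eps d}\big(\Pr[A(S')\in E]+\delta/\eps\big)\,.
\end{equation}

\section{Robustness and Differential Privacy}\label{app:robust}

\subsection{The Proof of Lemma~\ref{lem:votes}}
\begin{proof}
Fix a point $\star\in\calX$. For $J\subseteq[n]$, let $S_J$ be the sample $S$ with the entries in $J$ replaced by $\star$. For $Q\in\calF_0$, define the score
\[
s(Q,S)=\min_{I\subseteq[n]}\ \max_{I\subseteq J\subseteq[n]}\left\{\dtv(A(S_J),Q)+K\,\frac{2|I|-|J|}{n}\right\}.
\]
It is finite, and the choice $J=I$ shows that it is nonnegative. For $v\in\calV$, define
\[
F_S(v)=\sup_{Q\in\calF_0}\left\{\|v-u_Q\|^2-2s(Q,S)\right\}.
\]
Since $\|u_Q\|=1$, the function $F_S(v)-\|v\|^2$ is a finite supremum of $2$-Lipschitz affine functions, in the sense that its value is finite everywhere. Thus $F_S$ is continuous and strongly convex. It has a unique minimizer $v(S)$ on the closed convex set $\calV$, and
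\begin{equation}\label{eq:strong}
F_S(v)\ge F_S(v(S))+\|v-v(S)\|^2\qquad\text{for all }v\in\calV\,.
\end{equation}

\emph{Measurability.} The value $F_S(v)$ is measurable in $S$ for each $v$, and $\calV$ is separable. From a fixed dense sequence in $\calV$, pick the first element whose value is within $1/m$ of the infimum. This choice is measurable in $S$, and by \eqref{eq:strong} it converges to $v(S)$ as $m\to\infty$.

\emph{Stability.} Let $S,S'$ differ only in position $i$, and let $I$ attain the minimum in $s(Q,S)$. Every $J\supseteq I\cup\{i\}$ satisfies $S'_J=S_J$. Using $I\cup\{i\}$ in the definition of $s(Q,S')$ therefore gives $s(Q,S')\le s(Q,S)+2K/n$. By symmetry, $|F_S-F_{S'}|\le4K/n$ everywhere. Adding \eqref{eq:strong} for $S$ at $v(S')$ and for $S'$ at $v(S)$, we get
\[
2\|v(S)-v(S')\|^2\le(F_S-F_{S'})(v(S'))+(F_{S'}-F_S)(v(S))\le\frac{8K}{n}\,.
\]
This proves (i).

\emph{Accuracy.} Under the assumption of (ii), $\dtv(A(S_J),P)\le a+K|J|/n$ for every $J$. Taking $I=\emptyset$ gives $s(P,S)\le a$. Taking $J=I$ and using the triangle inequality gives, for every $Q\in\calF_0$,
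\[
s(Q,S)\ge\min_I\left\{\dtv(A(S_I),Q)+\frac{K|I|}{n}\right\}\ge\dtv(P,Q)-a\,.
\]
By \eqref{eq:embed}, it follows that $F_S(u_P)\le2a$. The term $Q=P$ shows that $F_S(v(S))\ge\|v(S)-u_P\|^2-2a$. Now \eqref{eq:strong} at $v=u_P$ gives $2\|v(S)-u_P\|^2\le4a$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:race}}
\begin{proof}
Since $\int\bar v\le1$, the set $\{\bar v>1/3\}$ has measure at most $3$. So $\varphi(\bar v)$ is integrable, and the output is a function of a draw from $\Pi_{\varphi(\bar v)}$.

\emph{Privacy Guarantee.} Let $v_j,v_j'$ be the two versions of the changed vote, and let $\bar v,\bar v'$ be the two averages. Put $h=|v_j-v_j'|$, so that $0\le h\le1$ and $\int h^2\le\Delta$. Define
\[
z=\Lambda^{\max\{2-3\bar v,0\}},\qquad z'=\Lambda^{\max\{2-3\bar v',0\}},\qquad
\Omega_0=\{\bar v>1/3\}\cup\{\bar v'>1/3\}\,,
\]
and let $g=e^{1-z}\mathbf 1_{\Omega_0}$ and $g'=e^{1-z'}\mathbf 1_{\Omega_0}$.

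We have $\varphi(\bar v)\le g$. The two functions differ only where $\bar v\le1/3<\bar v'$. That set has measure at most $3$, and $z\ge\Lambda$ on it. By \eqref{eq:super} and symmetry,
\begin{equation}\label{eq:cut}
\dtv(\Pi_{\varphi(\bar v)},\Pi_g)\le3\tau e^{1-\Lambda},\qquad
\dtv(\Pi_{\varphi(\bar v')},\Pi_{g'})\le3\tau e^{1-\Lambda}\,.
\end{equation}

We now compare $\Pi_g$ with $\Pi_{g'}$. Set $\lambda=1+\Lambda/\eps$ and $\kappa=3\ln\Lambda/k$. The assumption on $k$ says that
\begin{equation}\label{eq:k}
\lambda\kappa\le\frac{1}{4\sqrt{1+\tau\Delta}}\le\frac14\,.
\end{equation}
Since $|\bar v-\bar v'|=h/k$, we have $|\ln z-\ln z'|\le\kappa h\le1$. On $\Omega_0$, the log-ratio $b=\ln(g/g')=z'-z$ therefore satisfies
\[
|b|\le z'(e^{\kappa h}-1)\le2\kappa hz',\qquad\text{and hence}\qquad\lambda|b|\le z'/2\,.
\]
We bound the integrand of \eqref{eq:renyi} using $e^b-1\ge b$ and $e^x-1-x\le x^2e^{|x|}/2$:
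\begin{align*}
g'\big(e^{\lambda b}-1-\lambda(e^b-1)\big)
&\le g'\big(e^{\lambda b}-1-\lambda b\big)\\
&\le2\lambda^2\kappa^2h^2\,(z')^2e^{1-z'/2}\\
&\le12\lambda^2\kappa^2h^2\,.
\end{align*}
The last step uses $\max_{x\ge0}x^2e^{1-x/2}=16/e<6$. By \eqref{eq:k}, the right-hand side of \eqref{eq:renyi} is at most $12\lambda^2\kappa^2\tau\Delta\le1$. Markov's inequality gives
\[
\Pi_g\left[\frac{d\Pi_g}{d\Pi_{g'}}>e^\eps\right]
\le e^{-(\lambda-1)\eps}\,\E_{\Pi_{g'}}\left[\left(\frac{d\Pi_g}{d\Pi_{g'}}\right)^\lambda\right]\le e^{1-\Lambda}\,.
\]
So $\Pi_g(E)\le e^\eps\Pi_{g'}(E)+e^{1-\Lambda}$ for every event $E$. Together with \eqref{eq:cut}, this gives
\[
\Pi_{\varphi(\bar v)}(E)-e^\eps\,\Pi_{\varphi(\bar v')}(E)\le e^{1-\Lambda}\big(1+3\tau(1+e)\big)\le36\tau e^{-\Lambda}=\delta\,.
\]
The reverse inequality follows by symmetry.

\emph{Performance Guarantee.} Let $q(x)=\int_0^\infty\varphi(\bar v(x,y))\,dy$ and $Z=\int q\,d\mu$. Let $Q$ have density $q/Z$, and take any $Q$ if $Z=0$. The output then has the stated form.

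At every point where $|\bar v-u_P|<1/3$, we have $\varphi(\bar v)=u_P$, because $\varphi=0$ on $[0,1/3]$ and $\varphi=1$ on $[2/3,1]$. Consider any other point. The votes outside $\calG$ contribute at most $1/6$ to $|\bar v-u_P|$, so $\frac1k\sum_{j\in\calG}|v_j-u_P|\ge1/6$ there. By Cauchy--Schwarz, $\frac1k\sum_{j\in\calG}|v_j-u_P|^2\ge1/36$ there. Writing $p$ for the density of $P$, we obtain
\[
\int|q-p|\,d\mu\le\int|\varphi(\bar v)-u_P|\le\frac{36}{k}\sum_{j\in\calG}\|v_j-u_P\|^2\,.
\]
Call the last quantity $\zeta$. Then $|Z-1|\le\zeta$. If $Z>0$, then $2\dtv(Q,P)\le|Z-1|+\int|q-p|\,d\mu\le2\zeta$. If $Z=0$, then $\zeta\ge1$ and the bound on $\dtv(Q,P)$ is trivial.
\end{proof}

\subsection{The Proofs of Theorems~\ref{thm:robust} and~\ref{thm:agnostic}}
Since $L^1(\mu)$ is separable, $\calF$ has a countable subclass $\calF_0$ that is dense in TV distance. In the robust case, let $v$ be the map of Lemma~\ref{lem:votes} and set $\Delta=4K/n$. In the agnostic case, let $v(S)=u_{A(S)}$ and set $\Delta=2$. In both cases, $\|v(S)-v(S')\|^2\le\Delta$ for all neighbors.

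\begin{algorithm}[ht]
\caption{From Robustness to Differential Privacy}\label{alg:main}
\begin{algorithmic}[1]
\State \texttt{Input:} learner $A$, vote map $v$ with stability bound $\Delta$, sample of size $kn$
\State \texttt{Parameters:} $\tau=64n$, \ $\Lambda=\ln(36\tau/\delta)$, \ $k=\lceil12(1+\Lambda/\eps)\sqrt{1+\tau\Delta}\,\ln\Lambda\rceil$
\State Split the sample into blocks $S_1,\dots,S_k$ of size $n$
\State Run Algorithm~\ref{alg:vote} on $v(S_1),\dots,v(S_k)$
\State Let $T$ be its first $n$ points, padded with a fixed point if there are fewer than $n$
\State Output $A(T)$
\end{algorithmic}
\end{algorithm}

\begin{proof}
We take $A'$ to be Algorithm~\ref{alg:main}. Its output is always an output of $A$.

\emph{Sample Complexity.} We have $\tau\Delta=256K$ in the robust case and $\tau\Delta=128n$ in the agnostic case. So $N=kn$ is as claimed.

\emph{Privacy Guarantee.} Changing one example changes one vote, by at most $\Delta$ in squared norm. By Lemma~\ref{lem:race}(i), the sample $T$ is $(\eps,\delta)$-DP, and so is $A(T)$.

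\emph{Performance Guarantee.} Fix $P\in\calF_0$ and let $\omega=\dtv(\calD,P)$. We first define what it means for a block to be good, in such a way that
\begin{equation}\label{eq:good}
\Pr[j\text{ is good}]\ge0.99,\qquad
\E\big[\|v(S_j)-u_P\|^2\,\mathbf 1\{j\text{ is good}\}\big]\le4(\alpha+K\omega)\,.
\end{equation}
In the robust case, couple $S_j$ coordinatewise with $\widetilde S_j\sim P^n$ so that $\E[\dist(S_j,\widetilde S_j)]=n\omega$. Call $j$ good if $\widetilde S_j\in G_P$. By the triangle inequality for $\dist$, a good block satisfies the assumption of Lemma~\ref{lem:votes}(ii) with $a=\alpha+K\dist(S_j,\widetilde S_j)/n$. This gives \eqref{eq:good}. In the agnostic case, call $j$ good if $\dtv(A(S_j),P)\le\alpha+(K+1)\omega$. Then \eqref{eq:good} follows from Definition~\ref{def:robust} and \eqref{eq:embed}.

Let $\calG$ be the set of good blocks and let $\zeta=2880(\alpha+K\omega)$. By Markov's inequality, $|\calG|\ge5k/6$ except with probability $0.06$. Likewise, $\frac{36}{k}\sum_{j\in\calG}\|v(S_j)-u_P\|^2\le\zeta$ except with probability $0.05$. Condition on any outcome for which both hold. Lemma~\ref{lem:race}(ii) gives $|Z-1|\le\zeta$ and $\dtv(Q,P)\le\zeta$. We claim that
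\begin{equation}\label{eq:student}
\dtv(A(T),P)\le\alpha+20K\zeta
\end{equation}
except with conditional probability $0.08$.

This is trivial if $\zeta>1/2$. Otherwise $\tau Z\ge32n$, so at least $n$ points are accepted except with probability $e^{-4n}<0.02$. Given this, $T\sim Q^n$. In the robust case, couple $T$ with $\widetilde T\sim P^n$ so that $\E[\dist(T,\widetilde T)]\le n\zeta$. Except with probability $0.06$, we have $\widetilde T\in G_P$ and $\dist(T,\widetilde T)\le20n\zeta$, which gives \eqref{eq:student}. In the agnostic case, $\opt(Q)\le\zeta$. Hence $\dtv(A(T),P)\le\alpha+(K+1)\zeta$ except with probability $0.01$, which also gives \eqref{eq:student}.

Altogether, with probability at least $0.81$,
\[
\dtv(A(T),\calD)\le\omega+\alpha+20K\zeta\le C(K\alpha+K^2\omega)
\]
for an absolute constant $C$. The algorithm does not depend on $P$, so we may let $\omega$ decrease to $\opt(\calD)$ along members of $\calF_0$.
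\end{proof}

\section{Learnability and Differential Privacy}\label{app:learnable}

\subsection{The Proof of Theorem~\ref{thm:learnable}(i)}
The next lemma is the transformation of \cite{KKMV23} in the form we need. Its release step is the propose-test-release method of \cite{DL09}.

\begin{lemma}[TV Indistinguishability $\Rightarrow$ DP]\label{lem:tvdp}
Let $R$ be an $n$-sample rule with values in a standard Borel space. Suppose that every $R(S)$ is absolutely continuous with respect to one $\sigma$-finite measure $\nu$. Let $k=\lceil4+4\ln(10/\delta)/\eps\rceil$. There is an $(\eps,\delta)$-DP algorithm on $kn$ samples with the following property. If $\calQ\ll\nu$ and $\E_{S\sim\calD^n}[\dtv(R(S),\calQ)]\le\rho$, then on samples from $\calD$ its output distribution is within TV distance $8\rho+1/20$ of $\calQ$.
\end{lemma}
\begin{proof}
Split the data into blocks $S_1,\dots,S_k$. Using one Poisson process, compute $X_j=X_{R(S_j)}$ as in Theorem~\ref{thm:coupling}. Let $X$ be the most frequent value, with ties broken by first occurrence, and let $c$ be its count. Output $X$ if $c+\mathrm{Lap}(1/\eps)>k/2+1+\ln(1/\delta)/\eps$, and output $\bot$ otherwise.

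For privacy, fix the Poisson process. On two neighbors at most one $X_j$ differs, so $c$ changes by at most $1$. If $X$ is the same for both, the Laplace noise gives $\eps$-DP. If it is not, then $c\le k/2+1$ for both, and both runs output $\bot$ with probability at least $1-\delta$.

For accuracy, compute $X_\calQ$ from the same process. The expected fraction of indices with $X_j\ne X_\calQ$ is at most $2\rho$. So, except with probability $8\rho$, we have $X=X_\calQ$ and $c\ge3k/4$. In that case the test fails with probability at most $1/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learnable}(i)]
Let $m=\lceil M(20/\alpha)^r\rceil$ and $n=\lceil M(200m)^r\rceil=O_r(N^\star)$. By Markov's inequality, $A_m$ has error at most $\alpha$ with probability at least $19/20$. By Proposition~\ref{prop:warmup}, the rule $R(S)=A_n(S)^m$ satisfies $\E[\dtv(R(S),P^m)]\le1/200$ for every $P\in\calF$. Apply Lemma~\ref{lem:tvdp} with $\nu=\mu^m$ and run $A_m$ on the released sample. On $\bot$, output a fixed distribution. The failure probability is at most $8/200+1/20+1/20<1/3$.
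\end{proof}

\subsection{A Tracing Lemma}
Our lower bounds use the following experiment. Draw a secret $\theta$ and, independently, $N$ i.i.d.\ \emph{tags}. The sample $S$ is obtained by mapping each tag to a point of $\calX$, in a way that depends on $\theta$. There are $B$ special tags, each of probability $\pi$. Let $S^{-i}$ be $S$ with all points that carry the $i$-th special tag replaced by a fixed point $\star$.

\begin{lemma}[Tracing]\label{lem:trace}
Let $A$ be $(\eps,\delta)$-DP, and let $E_1,\dots,E_B$ be sets of outputs that depend only on $\theta$. Suppose that $\Pr[A(S)\in\bigcup_iE_i]\ge2/3$. Suppose also that, for every $i$ and every fixed sequence of tags, $\Pr[A(S^{-i})\in E_i]\le\eta$ over $\theta$ and the coins of $A$. Then
\[
\frac23\le B\,e^{2\eps\pi N}\left(\eta+\frac\delta\eps\right).
\]
\end{lemma}
\begin{proof}
Let $N_i$ count the occurrences of the $i$-th special tag. Fix the tags, apply \eqref{eq:group} for each $\theta$, and average over $\theta$. This bounds the conditional probability of $A(S)\in E_i$ by $e^{\eps N_i}(\eta+\delta/\eps)$. Finally, $\E[e^{\eps N_i}]=(1+\pi(e^\eps-1))^N\le e^{2\eps\pi N}$, and we sum over $i$.
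\end{proof}

\subsection{The Proof of Theorem~\ref{thm:learnable}(ii)}
The domain is the countable disjoint union
\[
\calX=\{\star\}\ \sqcup\ (\nats\times\{0,1\})\ \sqcup\ (\nats\times\{0,1\}^*)\,,
\]
with the counting measure. We call the points of the second part \emph{bits} and those of the third part \emph{keys}.

Fix an integer $B\ge1$ and weights $0<w\le\sigma\le1/4$. For $\ell\ge1$, let $\ell'=\lceil B/w\rceil\ell$ and $D=2\ell'+(B-1)\ell$. An \emph{$\ell$-layout} is a map $\theta:[D]\to\{0,\dots,B\}$ that takes each of the values $0$ and $B$ exactly $\ell'$ times and every other value exactly $\ell$ times. We call $\theta(j)$ the \emph{type} of column $j$. For $i\in[B]$, define the codeword $c_i\in\{0,1\}^D$ by
\[
c_i(j)=\mathbf 1\{\theta(j)\ge i\}\,.
\]
All codewords agree on the columns of types $0$ and $B$. The remaining columns form a fraction at most $w$ of $[D]$, and hence $\ell'\ge3D/8$.

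Let $P_\theta$ give mass $\sigma/D$ to each bit $(j,c_1(j))$ with $j\in[D]$, mass $w/B$ to each key $(i,c_i)$ with $i\in[B]$, and the remaining mass to $\star$. Let $\calF(\sigma,w,B)$ consist of all $P_\theta$, over all $\ell$ and all $\ell$-layouts.

\begin{lemma}[Learning Without Privacy]\label{lem:easy}
For every $n$, the class $\calF(\sigma,w,B)$ has a deterministic $n$-sample learner with expected error at most $2\sigma e^{-nw}+2we^{-nw/B}$.
\end{lemma}
\begin{proof}
If the sample contains no key, output the point mass at $\star$. This happens with probability at most $e^{-nw}$, and the error is then $\sigma+w\le2\sigma$.

Otherwise, let $(i,c_i)$ be the observed key of smallest index. Put mass $\sigma/D$ on each bit $(j,c_i(j))$, mass $w/B$ on each observed key, and the rest on $\star$. On inputs that no member of the class can generate, the output is arbitrary. Each unobserved key adds $w/B$ to the error. The bits add at most $\sigma w$, and only if key $1$ is unobserved. Each key is unobserved with probability at most $e^{-nw/B}$, which gives the bound.
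\end{proof}

\begin{lemma}[Learning With Privacy]\label{lem:hard}
Every $\frac\sigma{12}$-accurate $(\eps,\delta)$-DP learner for $\calF(\sigma,w,B)$ uses at least
\[
\frac{B}{2\eps w}\ln\frac{2\eps}{3B\delta}
\]
samples.
\end{lemma}
\begin{proof}
Let the learner use $N$ samples. Take $\ell\ge2N$ and a uniformly random $\ell$-layout $\theta$. A tag is $\star$, a column index $j$, or a key index $i$, with probabilities $1-\sigma-w$, $\sigma/D$ and $w/B$, respectively. Filling in the tags according to $\theta$ gives $S\sim P_\theta^N$. The key indices are the special tags, so $\pi=w/B$.

Given an output $\widehat P$, let $\widehat c(j)=1$ if $\widehat P$ gives more mass to the bit $(j,1)$ than to $(j,0)$, and let $\widehat c(j)=0$ otherwise. Let $f_i$ be the average of $\widehat c$ over the columns of type $i$. Define
\[
E_i=\left\{\widehat P:\ f_i-f_{i-1}\ge\frac1{2B}\right\},\qquad i\in[B]\,.
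\]

\emph{Every accurate output is traced.} A column with $\widehat c(j)\ne c_1(j)$ contributes at least $\sigma/D$ to the $L^1$ distance between $\widehat P$ and $P_\theta$. If $\dtv(\widehat P,P_\theta)\le\sigma/12$, there are thus at most $D/6$ such columns. Since $c_1$ is $0$ on type $0$ and $1$ on type $B$,
\[
f_0+(1-f_B)\le\frac{D/6}{\ell'}\le\frac49\,.
\]
So $f_B-f_0\ge1/2$, and $\widehat P$ lies in some $E_i$.

\emph{An erased key is rarely traced.} Fix $i$ and the tags. Let $J$ be the set of column indices among the tags, so $|J|\le N$. Condition on the coins of the learner, on the restriction of $\theta$ to $J$, and on the layout with types $i-1$ and $i$ merged. The merged layout determines every codeword except $c_i$, and the restriction to $J$ determines all sampled bits. Hence $S^{-i}$ is now fixed, and so is the string $\widehat c$ that is computed from it.

Let $U$ be the set of columns outside $J$ whose type is $i-1$ or $i$. This set is fixed as well. The columns of either type form a uniformly random subset of $U$ of a fixed size, which is at least $\ell-N\ge\ell/2$. The average of $\widehat c$ over such a subset has mean equal to its average over $U$, and has variance at most $1/(2\ell)$. Restoring the columns in $J$ changes each of the two averages by at most $N/\ell$. Therefore
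\[
\E|f_i-f_{i-1}|\le\frac{2N}{\ell}+\sqrt{\frac2\ell}\,.
\]
By Markov's inequality, Lemma~\ref{lem:trace} applies with $\eta=2B(2N/\ell+\sqrt{2/\ell})$. Letting $\ell\to\infty$ gives $2/3\le Be^{2\eps wN/B}\delta/\eps$, which rearranges to the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learnable}(ii)]
Choose
\[
\sigma=12\alpha,\qquad w=\frac{(4\sigma)^r}{M},\qquad B=\left\lfloor4^{-r}Mw^{1-r}\right\rfloor.
\]
The assumptions give $w\le\sigma\le1/4$ and $1\le B\le N^\star$. Since $e^{-x}\le x^{-1/r}$ for $x>0$, the expected error in Lemma~\ref{lem:easy} is at most
\[
2\sigma(nw)^{-1/r}+2w\left(\frac{B}{nw}\right)^{1/r}\le\frac12\left(\frac Mn\right)^{1/r}+\frac12\left(\frac Mn\right)^{1/r}.
\]
So $\calF(\sigma,w,B)$ has rate $(M,r)$. The assumption on $\delta$ gives $2\eps/(3B)\ge\sqrt\delta$. By Lemma~\ref{lem:hard}, an $\alpha$-accurate private learner needs at least $B\ln(1/\delta)/(4\eps w)$ samples. Finally,
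\[
\frac Bw\ge\frac{Mw^{-r}}{2\cdot4^r}=\frac{N^\star}{2\cdot4^r\cdot48^{r^2}}\,.\qedhere
\]
\end{proof}

\subsection{The Proof of Corollary~\ref{cor:tv}}
\begin{proof}
For the upper bound, take $m,n$ as in the proof of Theorem~\ref{thm:learnable}(i). Draw $T\sim A_n(S)^m$ and output $A_m(T)$. By Proposition~\ref{prop:warmup}, this learner is $\frac1{100}$-TV indistinguishable on $\calF$. It fails with probability at most $1/200+1/20<1/10$.

For the lower bound, let $R$ be an $n$-sample learner with the stated properties for the class of Theorem~\ref{thm:learnable}(ii). The domain is countable, so we can list all inputs as $S^{(1)},S^{(2)},\dots$ and use the reference measure $\nu=\sum_i2^{-i}R(S^{(i)})$ of \cite{KKMV23}. For $P$ in the class, let $\calQ=\E_{S\sim P^n}[R(S)]$. Then $\calQ\ll\nu$, and convexity gives $\E[\dtv(R(S),\calQ)]\le1/100$. Lemma~\ref{lem:tvdp} yields a $(1,\delta)$-DP learner with $O(n\ln(1/\delta))$ samples. It has error at most $\alpha$ with probability at least $0.9-0.08-0.05>2/3$. For small enough $\delta$, Theorem~\ref{thm:learnable}(ii) now gives $n=\Omega_r(N^\star)$.
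\end{proof}

\section{The Proof of Proposition~\ref{prop:tight}}\label{app:tight}
\begin{proof}[Proof of (i)]
Let $\calX=[B]\times\nats$. For $\theta\in\nats^B$, let $P_\theta$ be uniform on $\{(i,\theta_i):i\in[B]\}$. The learner estimates $\theta_i$ by a most frequent value among the points with first coordinate $i$, using a default if there are none. Its error is the fraction of wrong coordinates.

Let $n=\lceil8B\ln(100/\alpha)\rceil$, and call $i$ \emph{light} if it occurs fewer than $n/(2B)$ times in the clean sample. Each $i$ is light with probability at most $\alpha/100$. So, with probability at least $0.99$, at most $\alpha B$ indices are light. Making any other coordinate wrong takes at least $n/(2B)$ removals or insertions of points with that index. Changing $d$ positions makes $2d$ removals and insertions in total. The error is therefore at most $\alpha+4d/n$, and the learner is $(\alpha,4)$-robust.

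Now consider a $\frac12$-accurate private learner with $N$ samples. Draw $\theta$ uniformly from $[\ell]^B$, and let the tags be the first coordinates, so $\pi=1/B$. Let $E_i$ be the set of outputs that give mass at least $1/(2B)$ to $(i,\theta_i)$. Every output with error at most $1/2$ lies in some $E_i$. For fixed tags, $S^{-i}$ is independent of $\theta_i$, and at most $2B$ points can have mass $1/(2B)$ or more. So Lemma~\ref{lem:trace} applies with $\eta=2B/\ell$. Letting $\ell\to\infty$ gives
\[
N\ge\frac{B}{2\eps}\ln\frac{2\eps}{3B\delta}\ge\frac{B\ln(1/\delta)}{4\eps}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Let $w=\alpha/2$ and $\sigma=K\alpha/16$, so that $w\le\sigma\le1/4$. Take $\calF=\bigcup_{B\ge1}\calF(\sigma,w,B)$. The learner keeps the observed keys whose strings have the most frequent positive length $D$, and computes the coordinatewise majority $\widehat c$ of those strings. It puts mass $\sigma/D$ on each bit $(j,\widehat c(j))$ and the rest on $\star$. If there is no such key, it outputs the point mass at $\star$. Its error never exceeds $\sigma+w\le2\sigma$.

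With $n=\lceil80/\alpha\rceil$, the clean sample contains at least $wn/2$ keys, counted with multiplicity, with probability at least $1-e^{-5}>0.99$. Suppose that it does, and that $d$ positions are changed. If $d<wn/4$, then the unchanged keys are a strict majority of all keys. So $\widehat c$ is correct on the columns of types $0$ and $B$, and the error is at most $\sigma w+w\le\alpha$. If $d\ge wn/4$, then $Kd/n\ge2\sigma$. Hence the learner is $(\alpha,K)$-robust.

Finally, $\sigma/12=K\alpha/192$. Apply Lemma~\ref{lem:hard} with $B=\lfloor\eps/(2\delta)\rfloor\ge\eps/(4\delta)$. A private learner of that accuracy needs at least $\ln(4/3)/(4\alpha\delta)\ge1/(14\alpha\delta)$ samples.
\end{proof}

\end{document}
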